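# Epistemic Halpern-Shoham Logic with Regular Expressions Has Exactly Six Maximal Fragments with Elementary Single-Agent Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic EHS⁺ adds knowledge modalities to the interval logic of Halpern and Shoham, and labels intervals by regular expressions. We classify model checking for all its fragments, where a fragment has any subset of the fourteen temporal modalities, individual knowledge, and no common knowledge. For formulas about the knowledge of one agent, exactly six fragments are maximal with an elementary model checking problem. All six are in 2-EXPSPACE. Every fragment not contained in one of them, including the one with the overlap modality alone, is TOWER-complete. With two or more agents, only the fragments of $BDE$ remain elementary. For every other fragment and every fixed knowledge depth $k\ge2$, we determine the space complexity to within one exponential. A level of knowledge costs one exponential in the other five maximal fragments, and two exponentials outside the six.

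## 1 Introduction

Model checking decides whether a finite-state system meets a logical specification. When the specification concerns processes that extend over time, it is natural to evaluate it on intervals of a computation. A standard language for this purpose is the logic HS of Halpern and Shoham [8]. It has modalities for the relations $A$ (meets), $B$ (begins), $D$ (during), $E$ (ends), $L$ (later) and $O$ (overlaps), and for their inverses. The whole logic is expensive, so much of its theory asks which sets of modalities are affordable.

**The logic EHS.** Lomuscio and Michaliszyn [9] combined HS with knowledge. In their logic EHS, an agent cannot tell two intervals apart if it passes through the same sequence of local states in both. The extension EHS⁺ [11] labels intervals by regular expressions and includes the "next" modality $N$ and its inverse.

Model checking the $BDE$ fragment is PSPACE-complete, and a non-elementary procedure was given for $A\bar BLN$ [9–11]. The backward modalities, and every fragment containing $O$, were left open in [11]. Michaliszyn and Witkowski [14] later addressed decidability for the whole language, through monadic second-order logic on trees. This leaves the question of which modalities can be combined with knowledge at an elementary cost.

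**Contribution.** We answer this question for all $2^{14}$ sets of temporal modalities, with regular labelling and without common knowledge. The answer is given by $BDE$ and five further fragments:

$$ALNB\bar B,\qquad \bar A\bar L\bar NB\bar B,\qquad ALNE,\qquad E\bar E,\qquad \bar A\bar L\bar N\bar B\bar D\bar E .$$

| Set of modalities | One agent | Two or more agents | Exponentials per level of knowledge (two or more agents) |
|---|---|---|---|
| subsets of $BDE$ [11] | in PSPACE | in PSPACE | 0 |
| other subsets of the five | in 2-EXPSPACE | TOWER-complete | 1 |
| all remaining sets | TOWER-complete | TOWER-complete | 2 |

In the last two rows, our upper and lower bounds at each fixed knowledge depth $k\ge2$ differ by one exponential.

In the five fragments, a suitable part of an interval can be replaced by any other part with the same finite summary. The height of this summary grows only when the formula switches agents. Every fragment outside the five can let one endpoint range over the inside of the current interval while also moving the other. We show that there are three ways of doing this, and that each allows a single knowledge modality to handle two more levels of nested counters. In particular, $O$ alone is within one exponential of all fourteen modalities together, at each fixed depth $k\ge2$.

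**Related work.** Model checking HS without knowledge has been studied for the full logic and for many fragments [3,15], mostly under a semantics with branching past. The semantics used here is called computation-tree-based in [4]. Della Monica et al. [5] proved that $BE$ is EXPSPACE-complete under homogeneous labelling. We know of no earlier classification of the epistemic fragments.

For point-based temporal logics with synchronous perfect recall, model checking individual knowledge is non-elementary [13] and costs one exponential per alternation of agents [2]. For linear time and one agent it is in PSPACE [6], and it is EXPSPACE-complete when past operators are added [1]. Our five fragments follow this pattern. The fragments in the last row of the table do not.

We borrow several tools. The nested sets of Appendix A adapt van der Meyden's $k$-trees [12], and the reuse of one set for nested modalities of the same agent appears in [1,6]. The counters are Stockmeyer's [17]. Selecting positions by marks hidden from an agent is also used in [1]. The counting argument of Appendix C follows the one for two-variable logic on words [7], and a related bound underlies [5].

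## 2 Interpreted systems with regular labelling

An *interpreted system with regular labelling* (ISRL) [11] has agents $0,\dots,m$, of which agent $0$ is the environment. Each agent has finitely many local states and actions, an initial state, a protocol, and a local transition relation that depends on the joint action. We need only the following induced objects:

- the set $G$ of *configurations*, that is, tuples of local states;
- the initial configuration $g_0$ and the transition relation $\to$ on $G$;
- the relations $\sim_i$, where $g\sim_i g'$ if agent $i$ has the same local state in both;
- a labelling $\lambda$, which gives each propositional variable a regular expression over $G$.

The local components are listed explicitly. For an input of size $n$ we therefore have $|G|\le2^n$, and $\to$ is decidable in polynomial space.

Any finite directed graph with an initial vertex and observation functions $o_1,\dots,o_m$ is realised by an ISRL of polynomial size. The environment stores the vertex and names the next vertex by its action. Agent $i$ has one action and stores $o_i$ of the named vertex. We describe systems in this way.

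The *model* of an ISRL is the tree of finite paths from $g_0$, ordered by the prefix relation $\le$. The last configuration of a node $x$ is $g(x)$. An *interval* is a pair $I=[x,y]$ with $x\le y$. Its *trace* $g(I)$ is the word of configurations from $x$ to $y$ inclusive. For traces, $u\sim_i u'$ means that they have equal length and are $\sim_i$-related at each position. We put $I\sim_iJ$ if $g(I)\sim_i g(J)$.

## 3 The logic EHS⁺ and its fragments

The relation $R_X$ leads from $[x,y]$ to $[x',y']$ under the following conditions.

| $X$ | Condition | $X$ | Condition |
|---|---|---|---|
| $A$ | $x'=y$ | $B$ | $x'=x$ and $y'<y$ |
| $N$ | $x'$ is a child of $y$ | $E$ | $x<x'$ and $y'=y$ |
| $L$ | $y<x'$ | $D$ | $x<x'$ and $y'<y$ |
| $O$ | $x<x'\le y<y'$ | | |

The inverse of $R_X$ is $R_{\bar X}$. A *fragment* is a set $F$ of these fourteen symbols.

**Definition 1.** The formulas of $F$ are given by

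$$\varphi::=pi\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid\langle X\rangle\varphi\qquad(X\in F).$$

At $I=[x,y]$, the formula $pi$ holds if $x=y$, and $p$ holds if $g(I)$ matches $\lambda(p)$. The formula $K_i\varphi$ holds if $\varphi$ holds at every $J\sim_iI$. The formula $\langle X\rangle\varphi$ holds if $\varphi$ holds at some $R_X$-successor of $I$.

We write $[X]=\neg\langle X\rangle\neg$ and $\hat K_i=\neg K_i\neg$. Formulas $K_i\psi$ are called *epistemic*. Their truth depends only on the trace. We put $\mathrm{Tr}(\psi)=\{g(I):I\models\psi\}$. A subformula is *exposed* in $\psi$ if it occurs there outside the scope of all knowledge modalities.

The *knowledge depth* of a formula is the greatest length of a chain of nested knowledge modalities. The *alternation depth* is defined likewise, but consecutive members of the chain that name the same agent count once. A formula is *single-agent* if all its knowledge modalities name the same agent.

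**Definition 2.** A fragment is *local* if it is contained in $BDE$. It is *tame* if it is contained in one of

$$F_1=ALNB\bar B,\quad F_2=\bar A\bar L\bar NB\bar B,\quad F_3=ALNE,\quad F_4=E\bar E,\quad F_5=\bar A\bar L\bar N\bar B\bar D\bar E,$$

and *wild* otherwise. It is *advancing* if it contains one of $A,L,N,\bar B,\bar D,O$.

Consider models in which every node has a child. We distinguish three kinds of sequences of temporal diamonds by what they reach from each $[x,y]$.

- An *inner move* reaches every $[x',y']$ with $x<x'\le y'<y$. It reaches only intervals whose right end is $\le$-comparable with $y$.
- A *left move* reaches every $[x',y']$ with $x'<x<y'<y$. It too reaches only intervals whose right end is comparable with $y$.
- A *right move* reaches every $[x',y']$ with $x<x'<y<y'$ in which $y'$ is at least two steps after $y$. It reaches only intervals whose right end is $\ge y$.

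**Lemma 1.** Every wild fragment has an inner, a left or a right move.

*Proof.* Let $X$ range over $A,L,N$ and $Y$ over $\bar A,\bar L,\bar N$. We claim that the following are moves.

| Kind | Sequences |
|---|---|
| inner | $\langle D\rangle$, $\langle B\rangle\langle E\rangle$, $\langle E\rangle\langle Y\rangle$, $\langle X\rangle\langle X\rangle\langle Y\rangle\langle Y\rangle$ |
| left | $\langle\bar O\rangle$, $\langle B\rangle\langle\bar E\rangle$, $\langle\bar D\rangle\langle B\rangle$ |
| right | $\langle O\rangle$, $\langle E\rangle\langle\bar B\rangle$, $\langle E\rangle\langle\bar D\rangle$, $\langle X\rangle\langle\bar E\rangle$, $\langle X\rangle\langle\bar D\rangle$ |

In the first two rows, the right end never moves forward after moving backward. In the last row it never moves backward. This gives the restrictions on the right end.

It remains to reach the required intervals. A final $\langle Y\rangle$ reaches $[x',y']$ from any interval starting at $y'$ if $Y=\bar A$, and from any interval starting at the next node towards $y$ otherwise. Such an interval is reached by $\langle E\rangle$. It is also reached by $\langle Y\rangle$ once $\langle X\rangle\langle X\rangle$ has taken the left end beyond $y$. For $\langle\bar D\rangle\langle B\rangle$, pass through $[x',z]$ with $z$ a child of $y$. For $\langle E\rangle\langle\bar D\rangle$, pass through $[y,y]$. For the last two right moves, pass through $[z,y']$ and $[z,z]$ respectively, where $z=y$ if $X=A$ and $z$ is the child of $y$ towards $y'$ otherwise. The other cases are immediate.

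Now suppose that $F$ contains none of these sequences. Then it omits $D,O,\bar O$.

- If $E\in F$, then $F\subseteq ALNE\bar E$, and $F$ cannot contain both an $X$ and $\bar E$. So it lies in $F_3$ or $F_4$.
- If $E\notin F$ and $F$ contains $\bar E$ or $\bar D$, then it omits $B$ and every $X$. So it lies in $F_5$.
- Otherwise $F\subseteq F_1\cup F_2$, and it cannot contain both an $X$ and a $Y$. So it lies in $F_1$ or $F_2$. ∎

## 4 Expressive power

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. We first bound the automata needed for knowledge in a tame fragment.

**Theorem 1.** Fix $a\ge1$. Let $\varphi$ be a formula of one of $F_1,\dots,F_5$, and let $n$ be the total size of $\varphi$ and the system. Let $\xi$ be an epistemic subformula of alternation depth at most $a$. Then a deterministic finite automaton (DFA) with $\exp_{a+1}(O(n^2))$ states recognises $\mathrm{Tr}(\xi)$ in the cases $F_1,F_2,F_5$, and the reversal of $\mathrm{Tr}(\xi)$ in the cases $F_3,F_4$.

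The proof is in Appendix A. In contrast, wild fragments can compare very large counters using one agent.

Fix $h\ge1$, $r\ge2$ and a finite set $\Gamma$. A *payload* consists of two bits and two symbols of $\Gamma$. The *data alphabet* $\Sigma$ contains a filler $\circ$, letters $(t,\pi)$ for $0\le t<r$, and brackets $[_j^\pi$ and $]_j$ for $1\le j\le h+1$. Here $\pi$ ranges over payloads.

**Definition 3.** A *0-block* is a letter $(t,\pi)$. It has value $t$ and payload $\pi$. A *$(j+1)$-block* with payload $\pi$ is a word

$$[_{j+1}^\pi\;c_1\cdots c_\ell\;]_{j+1}\qquad(\ell\ge1),$$

whose *children* $c_1,\dots,c_\ell$ are $j$-blocks. Its value is the binary number spelt by the first bits of the children's payloads, least significant bit first. Their second bits must spell this value plus one, modulo $2^\ell$.

Every 0-block is *exact*. A $(j+1)$-block is exact if its children are exact and have the values $0,1,\dots,\exp_j(r)-1$, in this order.

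Exact $j$-blocks take precisely the values below $\exp_j(r)$. Being a $j$-block is a regular property that does not depend on the numbers $t$. Distinct occurrences of $j$-blocks in a word are disjoint, since brackets of level $j$ occur only at the ends of a $j$-block.

A *selector* is a nondeterministic finite automaton (NFA) that reads data words with the numbers $t$ erased and with one block, or two distinct blocks, highlighted. It *picks* the highlighted blocks if it accepts. Selectors do not depend on $r$.

When each configuration carries a letter of $\Sigma$, each interval has a data word. We seek formulas with the following meanings.

- $\mathrm{Exact}_j(\mathcal S)$ holds iff every $j$-block picked by $\mathcal S$ in the data word is exact.
- Provided that all $j$-blocks in pairs picked by $\mathcal S$ are exact, $\mathrm{Pair}_j(\mathcal S)$ holds iff some picked pair has equal values.

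**Theorem 2.** There are systems $IS_1$ and $IS_2$ that start with the letter $\circ$, can continue from any node with any data word, and have the following properties. For $0\le j\le h$, and with a suitable labelling, $\mathrm{Pair}_j(\mathcal S)$ and $\mathrm{Exact}_{j+1}(\mathcal S)$ can be expressed

(a) on $IS_1$, in any wild fragment, by single-agent formulas of knowledge depth at most $\lceil j/2\rceil$;

(b) on $IS_2$, without temporal modalities, by formulas of knowledge depth at most $j$ that name at most two agents.

For fixed $\Gamma$, the construction takes time elementary in $r$, $h$ and $|\mathcal S|$. It takes time polynomial in $r$ if $h$ and $\mathcal S$ are also fixed.

The proof is in Appendix B. In (a), the agent's uncertainty is used to mark two blocks, and a temporal move compares their children. An inner move compares them directly. A left move compares both with a copy placed in the history. A right move appends a copy of one child and looks for its value in both blocks.

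## 5 The model checking problem

**Definition 4.** The *model checking problem* for $F$ takes an ISRL, a formula $\varphi$ of $F$ and an interval $I$, given with its path from the root. It asks whether $I\models\varphi$.

The class $h$-EXPSPACE consists of the problems decidable in space $\exp_h(n^{O(1)})$, with hardness under polynomial-time reductions. TOWER consists of those decidable in time $\exp_{e(n)}(1)$ for an elementary function $e$, with hardness under elementary reductions [16]. No TOWER-hard problem is elementary.

**Theorem 3.** For single-agent formulas, model checking $F$ is

(a) in PSPACE if $F$ is local;

(b) in 2-EXPSPACE if $F$ is tame, and 2-EXPSPACE-complete for $F=\{\bar L\}$;

(c) TOWER-complete if $F$ is neither local nor tame.

Hence the maximal fragments with elementary single-agent model checking are exactly $BDE,F_1,\dots,F_5$.

Part (a) is the upper bound of [11, Theorem 2], which places model checking ISRL against the $BDE$ fragment in PSPACE for any number of agents.

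**Theorem 4.** Let $F$ be a fragment that is not local, and let formulas name any number of agents.

(a) Model checking $F$ is TOWER-complete.

(b) Fix $k\ge2$. Put $k'=k$ if $F$ is advancing and $k'=k-1$ otherwise. Put $h=k'$ if $F$ is tame and $h=2k'$ if $F$ is wild. For knowledge depth at most $k$, the problem is $h$-EXPSPACE-hard and belongs to $(h+1)$-EXPSPACE.

(c) If $F$ is tame and the alternation depth is at most a fixed $a\ge1$, the problem belongs to $(a+1)$-EXPSPACE.

The lower bounds hold for formulas naming two agents if $F$ is tame, and one agent if $F$ is wild.

The upper bounds are proved in Appendix C. We show there that the space needed is governed by the sizes of the minimal automata for the epistemic subformulas, which Theorem 1 bounds in the tame case. The lower bounds are proved in Appendix D, where the blocks of Theorem 2 serve as addresses of tape cells.

## 6 Conclusions and Future Work

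We have found the boundary of elementary model checking among the fragments of EHS⁺ without common knowledge. With one agent, the fragment $A\bar BLN$ of [11] is elementary and remains so when $B$ is added. Adding any other temporal modality makes it TOWER-complete. Backward modalities are affordable exactly in the combinations allowed by $F_2$, $F_4$ and $F_5$. Neither overlap modality is affordable, even alone.

Our bounds at fixed depth leave a gap of one exponential. Closing it may require alternating time classes, as it does for some fragments of HS without knowledge [3]. Our lower bounds also use regular labels, and we do not know whether the same boundary holds for the endpoint-based labelling of [9].

## A Proof of Theorem 1

Fix one of $F_1,\dots,F_5$ and a formula $\varphi$ of it. Call a subformula *backward* if its main operator is $\langle\bar A\rangle$, $\langle\bar L\rangle$, $\langle\bar N\rangle$ or $\langle\bar E\rangle$. Call it *inward* if its main operator is $\langle B\rangle$ or $\langle E\rangle$.

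**Lemma 2.** Let $\xi$ be inward. If two intervals have the same trace and agree on the backward subformulas exposed in $\xi$, then they agree on $\xi$.

*Proof.* The fragment $F_5$ has no inward formulas. In $F_1$ and $F_3$ no temporal modality looks before the left end, so by induction the truth of every formula depends only on the trace.

In $F_2$, a backward formula depends only on the left end, which $B$ and $\bar B$ preserve. By induction, intervals with equal traces that start at the two given left ends agree on all subformulas exposed in $\xi$.

In $F_4$, the formula $\langle\bar E\rangle\chi$ holds at a suffix of an interval $U$ iff it holds at $U$ or $\chi$ holds at a longer suffix of $U$. Here $U$ counts as its own suffix. By induction, corresponding suffixes of the two intervals agree on all subformulas exposed in $\xi$. ∎

Let $u$ be a trace and $\beta$ any set of backward subformulas of $\varphi$. For inward $\xi$, let $t_\xi(u,\beta)$ be true if $\xi$ holds at some interval with trace $u$ that agrees with $\beta$ on the backward subformulas exposed in $\xi$. By Lemma 2, this is the truth value of $\xi$ at every such interval.

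Take an NFA of linear size for the label of each variable. The *colour* $\tau_0(u,\beta)$ records:

- the first and last configurations of $u$, and whether $|u|=1$;
- the pairs of states of these NFAs that $u$ connects;
- the set $\beta$ and all the values $t_\xi(u,\beta)$.

For $j\ge1$ and agents $i$ named in $\varphi$, define

$$V^i_j(u)=\{\tau_{j-1}(\tilde u,\tilde\beta):\tilde u\text{ a trace},\ \tilde u\sim_iu,\ \tilde\beta\text{ arbitrary}\},$$

$$\tau_j(u,\beta)=\big(\tau_{j-1}(u,\beta),\,(V^i_j(u))_i\big).$$

Note that $u\sim_i\tilde u$ implies $V^i_j(u)=V^i_j(\tilde u)$.

A *cut* of an interval $I$ is a factorisation $g(I)=vuw$ with $u$ non-empty. We require $v$ to be empty in the cases $F_1,F_2$, and $w$ to be empty in the cases $F_3,F_4$. If a trace $u'$ has the same first and last configurations as $u$, there is a unique interval $I'$ with trace $vu'w$ and the same left end as $I$. Let $U$ and $U'$ be the subintervals that carry $u$ and $u'$.

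**Lemma 3.** In this situation, let $\beta$ be the set of backward subformulas true at $U$, and let $\psi$ be a subformula of $\varphi$. Suppose that

1. $\tau_0(u,\beta)=\tau_0(u',\beta)$;
2. $V^i_j(u)=V^i_j(u')$ whenever a formula $K_i\chi$ of alternation depth $j$ is exposed in $\psi$.

Then $I\models\psi$ iff $I'\models\psi$.

*Proof.* We use induction on $\psi$, for all intervals and cuts at once. Variables and $pi$ are handled by the colour. The Boolean cases are immediate.

**Case 1.** $\psi=\langle X\rangle\chi$ with $X\in\{A,L,N\}$. The fragment is $F_1$ or $F_3$, where truth depends only on traces. So $\psi$ depends only on the last configuration, which $I$ and $I'$ share.

**Case 2.** $X\in\{\bar A,\bar L,\bar N\}$. The two intervals have the same left end, and hence the same $R_X$-successors.

**Case 3.** $X\in\{\bar B,\bar E,\bar D\}$. The successors of $I$ and $I'$ arise from the same extensions of $w$, of $v$, or of both. In every fragment containing $X$, these extensions give cuts. They leave $U$ and $U'$ unchanged, so the induction hypothesis applies.

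**Case 4.** $X\in\{B,E\}$. For $X=B$ the word $v$ is empty. The proper prefixes of $I$ are those that contain $U$, together with the proper prefixes of $U$. The induction hypothesis deals with the first kind. It therefore suffices to show that $U$ and $U'$ agree on $\psi$.

Apply the induction hypothesis, with $v$ and $w$ empty, to the backward subformulas exposed in $\psi$. It shows that $U'$ agrees with $\beta$ on them. The truth values of $\psi$ at $U$ and $U'$ are thus $t_\psi(u,\beta)$ and $t_\psi(u',\beta)$, which are equal by condition 1. For $X=E$ the word $w$ is empty, and the same argument applies to suffixes.

**Case 5.** $\psi=K_i\chi$, of alternation depth $j$. Suppose that $J\sim_iI$ and $J\not\models\chi$. Cut $g(J)=\tilde v\tilde u\tilde w$ at the same positions as $g(I)$. Let $\tilde\beta$ be the set of backward subformulas true at the part carrying $\tilde u$.

Since $V^i_j(u)=V^i_j(u')$, and colours record the set of backward subformulas, there is a trace $\tilde u'\sim_iu'$ with

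$$\tau_{j-1}(\tilde u',\tilde\beta)=\tau_{j-1}(\tilde u,\tilde\beta).$$

So the colours agree, and so do the sets $V^{i'}_{j'}$ for all $i'$ and all $j'<j$. Moreover,

$$V^i_j(\tilde u)=V^i_j(u)=V^i_j(u')=V^i_j(\tilde u').$$

An epistemic formula exposed in $\chi$ either has alternation depth below $j$, or has depth $j$ and begins with $K_i$. Thus the induction hypothesis applies to $\chi$. Replacing $\tilde u$ by $\tilde u'$ in $J$ gives an interval $J'\sim_iI'$ with $J'\not\models\chi$.

This argument used only the equality $V^i_j(u)=V^i_j(u')$. It therefore also applies with $I$ and $I'$ exchanged. ∎

There are $2^{O(n^2)}$ colours. If $\tau_{j-1}$ takes at most $M$ values, then $\tau_j$ takes at most $M2^{nM}$. Hence, for fixed $a\ge1$, the number of functions $\beta\mapsto\tau_a(u,\beta)$ is at most $\exp_{a+1}(O(n^2))$.

Let $\xi$ be as in the theorem, and let two traces $u,u'$ give the same function. By Lemma 3, in the cases $F_1,F_2,F_5$ we have $uw\in\mathrm{Tr}(\xi)$ iff $u'w\in\mathrm{Tr}(\xi)$, for all $w$. In the cases $F_3,F_4$ we have $vu\in\mathrm{Tr}(\xi)$ iff $vu'\in\mathrm{Tr}(\xi)$, for all $v$. The empty word, and the non-empty words that are not traces, add two classes. The Myhill–Nerode theorem completes the proof. ∎

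## B Proof of Theorem 2

A *label* will mean a fresh variable that denotes a stated regular property of traces. We also construct a formula $\mathrm{Same}_j$. When the first and last $j$-blocks of the data word are distinct and exact, it says that their values are equal.

**The common part.** Put $\mathrm{Exact}_0=\top$. The formulas $\mathrm{Pair}_0(\mathcal S)$ and $\mathrm{Same}_0$ are labels, obtained as a union over the common number $t$. The formula $\mathrm{Exact}_1(\mathcal S)$ is the negation of a label. That label says that some picked block has a wrong first number, a wrong last number, or two adjacent children whose numbers are not consecutive.

Let $j\ge1$. Children of two exact $j$-blocks occupy the same position iff they have equal values. So we can put

$$\mathrm{Same}_j=\neg\mathrm{Pair}_{j-1}(\mathcal S_0),$$

where $\mathcal S_0$ picks a child of the first $j$-block and a child of the last whose first bits differ. We also put

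$$\mathrm{Exact}_{j+1}(\mathcal S)=\mathrm{Exact}_j(\mathcal S_1)\wedge\neg\mathit{ends}\wedge\neg\mathrm{Pair}_{j-1}(\mathcal S_2),$$

with the following ingredients.

- $\mathcal S_1$ picks the children of the blocks picked by $\mathcal S$.
- The label $\mathit{ends}$ says that some picked block violates this requirement: the binary digits of its first child's value are all 0, and those of its last child's value, and of no other child's, are all 1.
- $\mathcal S_2$ picks a child $d$ of $c$ and a child $d'$ of $c'$, where $c,c'$ are consecutive children of a picked block and the second bit of $d$ differs from the first bit of $d'$.

Given the first conjunct, the third says that the value of each $c'$ is that of $c$ plus one, modulo $\exp_j(r)$. So the formula is correct. It remains to construct $\mathrm{Pair}_j$ for $j\ge1$.

**Part (a).** The vertices of $IS_1$ are the pairs $(\sigma,p)\in\Sigma\times\{0,\dots,8\}$. We call $p$ the *phase*. The initial vertex is $(\circ,0)$, and $(\sigma,p)\to(\sigma',p')$ iff $p\le p'$. Agent 1 sees $\sigma$ only. On each branch, the nodes of a given phase form one segment.

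Given $\mathrm{Same}_j$, $\mathrm{Exact}_j$ and $\mathrm{Exact}_{j+1}$, we define

$$\mathrm{Pair}_{j+1}(\mathcal S)=\hat K_1(\mathit{sel}\wedge\mathrm{Cmp}).$$

The *interior* of a block is the block without its outer brackets. The label $\mathit{sel}$ says that phases 3 and 5 occupy exactly the interiors of two $(j+1)$-blocks $b_1,b_2$ picked by $\mathcal S$. It also says that the positions before, between and after these interiors have phases 2, 4 and 6.

Thus an interval $[x,y]$ satisfying $\mathit{sel}$ starts in phase 2 and ends in phase 6. On any branch through $y$, the $j$-blocks lying in phase 3 or 5 are precisely the children of $b_1$ or $b_2$, respectively.

The modality $\hat K_1$ preserves the data word. It can mark any picked pair and supply any history compatible with the phases. It is therefore enough to find $\mathrm{Cmp}$ with this property: for exact $b_1,b_2$ marked as above, $\mathrm{Cmp}$ holds under some history iff their values are equal. Let $\Diamond$ be a move given by Lemma 1.

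We use a label $\mathit{diff}_{p,p'}$. It says that the interval begins with a $j$-block lying in phase $p$, ends with a $j$-block lying in phase $p'$, and that their first bits differ.

**Case 1.** $\Diamond$ is an inner move. Put

$$\mathrm{Cmp}=\neg\Diamond(\mathit{diff}_{3,5}\wedge\mathrm{Same}_j).$$

A reached interval that ends in phase 5 ends before $y$, since its right end is comparable with $y$. So the reached intervals satisfying $\mathit{diff}_{3,5}$ are exactly those running from a child of $b_1$ to a child of $b_2$ with a different first bit. At these, $\mathrm{Same}_j$ says that the two children occupy the same position. Hence $\mathrm{Cmp}$ says that $b_1$ and $b_2$ have the same digits.

**Case 2.** $\Diamond$ is a left move. Let $\mathit{copy}$ say that the interval begins with a $(j+1)$-block whose opening bracket, interior and closing bracket have phases 0, 1 and 2. Let the selector $\mathsf{first}$ pick the first $(j+1)$-block. Put

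$$\mathrm{Cmp}=\Diamond\big(\mathit{copy}\wedge\mathrm{Exact}_{j+1}(\mathsf{first})\big)\wedge\neg\Diamond\big((\mathit{diff}_{1,3}\vee\mathit{diff}_{1,5})\wedge\mathrm{Same}_j\big).$$

Every reached interval lies on a branch through $y$. The first conjunct therefore implies that the phase-1 segment of the history is the interior of an exact block $b_0$. The move reaches every interval from a child of $b_0$ to a child of $b_1$ or $b_2$. As in Case 1, the second conjunct then says that both blocks have the value of $b_0$.

Conversely, suppose that $b_1$ and $b_2$ have equal values. Take as history the root followed by a copy of $b_1$, with the phases required by $\mathit{copy}$. Both conjuncts then hold.

**Case 3.** $\Diamond$ is a right move. Let $\mathit{probe}_{p,e}$ say that

- the interval begins with a $j$-block that lies in phase $p$ and has first bit $e$;
- its phase-7 positions form exactly its last $j$-block;
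- it ends in phase 8.

Let the selector $\mathsf{last}$ pick the last $j$-block. Put

$$\mathrm{Cmp}=\neg\bigvee_{e\in\{0,1\}}\Diamond\Big(\mathit{probe}_{3,e}\wedge\mathrm{Exact}_j(\mathsf{last})\wedge\mathrm{Same}_j\wedge\Diamond(\mathit{probe}_{5,1-e}\wedge\mathrm{Same}_j)\Big).$$

Suppose that a disjunct holds. The first interval reached ends after $y$ and begins with a child $c_1$ of $b_1$. Its phase-7 segment is an exact block $c$ with the value of $c_1$. This interval ends in phase 8, and the second move does not take the right end back. So the second interval has the same phase-7 segment $c$. It begins with a child $c_2$ of $b_2$, which also has the value of $c$. Thus $c_1$ and $c_2$ occupy the same position and have different first bits, and the values of $b_1$ and $b_2$ differ.

Conversely, let $c_1,c_2$ be such children. In the first move, take the left end to the start of $c_1$, and append a copy of $c_1$ in phase 7 followed by $\circ$ in phase 8. In the second, take the left end to the start of $c_2$ and append $\circ\circ$. Each step appends at least two letters and moves the left end strictly inside the current interval. Both are therefore available to a right move, and they satisfy a disjunct.

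In every case, the knowledge depth of $\mathrm{Pair}_{j+1}$ exceeds by at most one the greatest depth of $\mathrm{Same}_j$, $\mathrm{Exact}_j$ and $\mathrm{Exact}_{j+1}$. These have depth 0 for $j=0$. For $j\ge1$ they are Boolean combinations of labels and formulas $\mathrm{Pair}_{j'}$ with $j'\le j-1$. The bound $\lceil j/2\rceil$ follows by induction.

**Part (b).** The system $IS_2$ is the complete graph, with loops, on $\Sigma\times\{0,1,2\}^2$. Its initial vertex is $(\circ,0,0)$. The last two components are *tracks* 1 and 2. A track can highlight two blocks by the marks 1 and 2. Agent $i\in\{1,2\}$ sees the data and track $i$.

For $j\ge1$ we define $\mathrm{Eq}^i_j$. When track $i$ highlights two exact $j$-blocks, it says that their values are equal. The formula $\mathrm{Eq}^i_1$ negates the label saying that two letters with the same number, one in each block, have different first bits. Further,

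$$\mathrm{Eq}^i_{j+1}=\neg\hat K_i(\mathit{children}\wedge\mathrm{Eq}^{3-i}_j).$$

Here $\mathit{children}$ says that track $3-i$ highlights one child of each block highlighted on track $i$, and that these children have different first bits. The formula is correct because $\hat K_i$ chooses track $3-i$ freely and preserves the rest of the trace.

Finally, put $\mathrm{Pair}_j(\mathcal S)=\hat K_2(\mathit{sel}'\wedge\mathrm{Eq}^1_j)$, where $\mathit{sel}'$ says that track 1 highlights a pair picked by $\mathcal S$. This formula has knowledge depth $j$.

**Size.** The recursion has depth $O(h)$ and bounded branching. Its NFAs do not depend on $r$. They arise from $\mathcal S$, and from basic automata of size elementary in $h$, by $O(h)$ rounds of products and projections. Each label is obtained by converting such an NFA to an expression and replacing its letters by sums over the erased numbers. For the base labels we also take a union over at most $r^2$ choices of numbers. This gives both time bounds. ∎

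## C Proof of the Upper Bounds in Theorems 3 and 4

Let $n$ be the size of the input, and let $Q\ge2^n$.

**Lemma 4.** Let $\psi$ be a subformula of the input formula, or the negation of one. Suppose that DFAs with at most $Q$ states are given for the epistemic formulas exposed in $\psi$. Then $\mathrm{Tr}(\psi)$ is recognised by an NFA whose states are strings of length $Q^{O(n^2)}$. Its transitions and accepting states can be decided in space $Q^{O(n^2)}$, as can the truth of $\psi$ at the input interval.

*Proof.* Write $\langle X\rangle^=\chi$ for $\chi\vee\langle X\rangle\chi$, and $\mathit{two}$ for $\neg pi\wedge[B]pi$. We have

$$\langle A\rangle\chi\equiv\langle E\rangle^=(pi\wedge\langle\bar B\rangle^=\chi),\qquad\langle\bar A\rangle\chi\equiv\langle B\rangle^=(pi\wedge\langle\bar E\rangle^=\chi),$$

$$\langle N\rangle\chi\equiv\langle A\rangle(\mathit{two}\wedge\langle A\rangle\chi),\qquad\langle L\rangle\chi\equiv\langle A\rangle(\neg pi\wedge\langle A\rangle\chi).$$

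The last two equivalences also hold with $\bar N,\bar L,\bar A$. The modalities $D,\bar D,O,\bar O$ are the compositions $BE$, $\bar B\bar E$, $E\bar B$, $B\bar E$. So we may assume that $\psi$ uses only $B,\bar B,E,\bar E$.

Treat variables, $pi$ and exposed epistemic formulas as atoms. Then $\psi$ has $s=O(n)$ distinct subformulas, among which we include $pi$. A product DFA with $q=Q^{O(n)}$ states determines all atoms from the trace.

Let $c_j(x,y)$ consist of $g(y)$, the state of this DFA after $g([x,y])$, and the set of subformulas $\langle B\rangle\chi$ of temporal depth at most $j$ that hold at $[x,y]$. Define *types* by $T_0=c_0$ and

$$T_{j+1}(x,y)=\big(c_{j+1}(x,y),\ T_j(x,y),\ \{T_j(z,y):z<x\},\ \{T_j(z,y):x<z\le y\}\big).$$

We call the last two components the *left set* and the *right set*.

*Claim 1.* Let $y'$ be a child of $y$.

(i) $T_j(x,y)$ determines the truth at $[x,y]$ of all subformulas of temporal depth at most $j$.

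(ii) $T_j(x,y)$ and $g(y')$ determine $T_j(x,y')$.

(iii) $T_j(y,y)$ and $g(y')$ determine $T_j(y',y')$.

The case $j=0$ is clear. Assume the claim for $j$, and consider $j+1$.

For (i), formulas $\langle B\rangle\chi$ are recorded in $c_{j+1}$. Formulas $\langle E\rangle\chi$ and $\langle\bar E\rangle\chi$ are read from the right and left sets. The formula $\langle\bar B\rangle\chi$ holds iff some non-empty sequence of transitions from $g(y)$ leads, by (ii), from $T_j(x,y)$ to a type satisfying $\chi$.

For (ii), $\langle B\rangle\chi$ holds at $[x,y']$ iff $\chi\vee\langle B\rangle\chi$ holds at $[x,y]$. This updates $c_{j+1}$. All level-$j$ types are updated by (ii), and the right set gains $T_j(y',y')$. The latter is obtained by (iii) from $T_j(y,y)$, which is the unique type satisfying $pi$ among $T_j(x,y)$ and the old right set.

For (iii), no formula $\langle B\rangle\chi$ holds at $[y',y']$, and the right set is empty. The second component is given by (iii) at level $j$. The left set consists of the updates, by (ii), of $T_j(y,y)$ and of the old left set. This proves the claim.

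*Claim 2.* For fixed $y$ and $j\le s$, the number $w_j$ of distinct types $T_j(x,y)$ is at most $W=(3q2^s)^{s+1}$.

The value $c_{j+1}$ determines all earlier $c_i$. The left and right sets determine the corresponding sets at all lower levels. So these three components determine $T_{j+1}(x,y)$. As $x$ moves from the root to $y$, the left set only grows and the right set only shrinks. The pair of sets thus takes at most $2w_j+1\le3w_j$ values. Hence $w_0\le q$ and $w_{j+1}\le3q2^sw_j$, which proves the claim.

All types nested inside $T_s(x,y)$ have the same right end $y$. By Claim 2, sharing equal components represents $T_s(x,y)$ as an acyclic graph with at most $W$ vertices per level. Sorting each level gives a canonical code of length $W^{O(1)}=Q^{O(n^2)}$.

The proof of Claim 1 gives recursive procedures on these codes. The recursion has depth $O(s)$, and each call uses space $W^{O(1)}$, with Savitch's algorithm for $\bar B$. Ill-formed or overlong codes are discarded. This does not affect what is reachable from a genuine type.

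The NFA has an initial state and the codes as further states. On its first letter $g$, it guesses a type $T_s(z,z)$ with $g(z)=g$. Such types are recognised by reachability from the root's type, using (iii). It then follows transitions of the system using (ii), and accepts using (i). The same updates evaluate $\psi$ at the input interval. ∎

**Lemma 5.** Suppose that a bound $Q\ge2^n$ is known such that $\mathrm{Tr}(\xi)$ has a DFA with at most $Q$ states for every epistemic subformula $\xi$. Then model checking takes space $Q^{O(n^2)}$. If the fragment is not advancing, the bound is needed only for epistemic subformulas in the scope of another knowledge modality.

*Proof.* We construct the minimal DFAs from the inside out. Let $\xi=K_i\psi$, and suppose that the DFAs needed for $\psi$ are available. A word $u$ belongs to $\mathrm{Tr}(\xi)$ iff it is a trace and no $u'\sim_iu$ belongs to $\mathrm{Tr}(\neg\psi)$. By Lemma 4 and Savitch's theorem, this can be tested in space $Q^{O(n^2)}$ when $|u|\le2Q$.

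In a minimal DFA with at most $Q$ states, every state is reached by a word shorter than $Q$. Distinct states are also separated by a word shorter than $Q$. Enumerating such words and using the membership test, we find a representative of each state and then the transition table. When all DFAs have been built, Lemma 4 evaluates the input formula.

If the fragment is not advancing, its temporal modalities never leave the input path. The exposed subformulas need only be evaluated at the $O(n^2)$ intervals on that path. For the exposed epistemic ones, the membership test suffices. ∎

**Lemma 6.** For fragments of $F_3$ or $F_4$, Lemma 5 also holds when $Q$ bounds the DFAs for the reversed languages.

*Proof.* We construct the reversed DFAs in the same way. Only the use of Lemma 4 has to be replaced.

To search for $[x,y]\models\psi$, guess the path from $y$ back to the root, one configuration at a time. Run on it the reversed automata for the atoms. For each node $z$, guess the truth values of the exposed subformulas at $[z,y]$. Let $z^+$ be the child of $z$ towards $y$. The guesses are correct iff they respect the atoms, the Boolean connectives and these rules:

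- $\langle E\rangle\chi$ fails at $[y,y]$, and holds at $[z,y]$ iff $\chi\vee\langle E\rangle\chi$ holds at $[z^+,y]$;
- $\langle\bar E\rangle\chi$ fails when the left end is the root, and holds at $[z^+,y]$ iff $\chi\vee\langle\bar E\rangle\chi$ holds at $[z,y]$.

Only two consecutive guesses need be stored. A prescribed path, or a prescribed observation of $[x,y]$, is checked along the way.

In $F_3$, a formula $\langle X\rangle\chi$ with $X\in\{A,L,N\}$ is treated as an atom that depends on $g(y)$. These atoms are tabulated beforehand, innermost first. For this, the same search finds the configurations at which an interval satisfying $\chi$ can begin. Savitch's theorem makes all searches deterministic within the required space. ∎

For tame fragments at alternation depth $a$, Theorem 1 gives $Q=\exp_{a+1}(O(n^2))$. Lemmas 5 and 6 then prove Theorem 4(c). The case $a=1$ is the upper bound in Theorem 3(b). At knowledge depth $k$, we need DFAs only for formulas of knowledge depth at most $k'$, and so of alternation depth at most $k'$. This gives the tame upper bound in Theorem 4(b).

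For an arbitrary fragment, take the NFA of Lemma 4 for $\neg\psi$. Let it read any letter $\sim_i$-related to the original one, determinise it, complement it, and restrict it to traces. The result is a DFA for $\mathrm{Tr}(K_i\psi)$ with $\exp_2(Q^{O(n^2)})$ states.

Starting from $Q=2^n$, epistemic formulas of fixed knowledge depth $d$ thus have DFAs with $\exp_{2d+1}(n^{O(1)})$ states. Lemma 5 with $d=k'$ gives the wild upper bound in Theorem 4(b). For unbounded depth, the same recurrence gives a tower of height $O(n)$. So every fragment is in TOWER. ∎

## D Proof of the Lower Bounds in Theorems 3 and 4

Let $\mathcal M$ be a deterministic one-tape machine that stays within the first $\exp_h(r)$ cells on an input $v$, where $r\ge|v|+2$. Let $\Gamma$ be its alphabet of cell contents, including the state at the scanned cell. We let halting configurations repeat. We use $IS_1$ if $F$ is wild and $IS_2$ if $F$ is tame.

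Let $\mathit{comp}$ be a conjunction of labels stating that:

- the data word is a non-empty sequence of $(h+1)$-blocks, preceded and followed by any number of fillers;
- in each of these blocks, the first $\Gamma$-symbols of the children spell a configuration of $\mathcal M$, and their second $\Gamma$-symbols spell its successor;
- the first configuration is the initial one on $v$, padded with blanks;
- the last configuration is accepting.

These properties are regular. Only the third depends on $v$. Its expression lists the required opening brackets of level $h$, and has polynomial size.

Let $\mathsf{all}$ pick every $(h+1)$-block. Let $\mathsf{clash}$ pick a child $c$ of one such block and a child $c'$ of the next, where the second symbol of $c$ differs from the first symbol of $c'$. Put

$$\Theta=\mathit{comp}\wedge\mathrm{Exact}_{h+1}(\mathsf{all})\wedge\neg\mathrm{Pair}_h(\mathsf{clash}).$$

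The second conjunct gives each configuration exactly $\exp_h(r)$ cells, addressed by the values of the children. The third says that each configuration is the successor of the preceding one. Hence the truth of $\Theta$ depends only on the data word, and some word satisfies it iff $\mathcal M$ accepts $v$. Fillers at either end do not matter. By Theorem 2, the knowledge depth of $\Theta$ is at most $\lceil h/2\rceil$ in the wild case and at most $h$ in the tame case.

Let $I_0=[x,y]$ consist of the second and third nodes of the branch that stays in the initial vertex.

**Case 1.** $F$ contains some $X\in\{A,L,N,\bar B,\bar D,O\}$. For every non-empty data word $w$, some $R_X$-successor of $I_0$ has its data word in $\circ^*w$. So $I_0\models\langle X\rangle\Theta$ iff $\mathcal M$ accepts $v$.

**Case 2.** $F$ is neither advancing nor local. Then it contains some $X\in\{\bar A,\bar L,\bar N,\bar E,\bar O\}$. Given $w$, take the path from the root with data $\circ\,w\,\circ\circ$ and all other components 0. Its last two nodes form an interval that agent 1 cannot distinguish from $I_0$. That interval has an $R_X$-successor which starts at the root and has its data word in $\circ\,w\,\circ^*$. So $I_0\models\hat K_1\langle X\rangle\Theta$ iff $\mathcal M$ accepts $v$.

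For $h$ as in Theorem 4(b), the resulting formula has knowledge depth at most $k$. For a language in $h$-EXPSPACE, the machine is fixed and $r$ is polynomial in $|v|$, so the reduction takes polynomial time. This proves the lower bound in Theorem 4(b).

For a language in TOWER, take $r=|v|+2$ and let $h$ be a suitable elementary function of $|v|$. The reduction is then elementary. It uses one agent when $F$ is wild. This proves Theorems 3(c) and 4(a).

It remains to prove 2-EXPSPACE-hardness for $\{\bar L\}$. Take $h=2$ and the system $IS_2$. There, $\mathrm{Exact}_3$ and $\mathrm{Same}_2$ are built from labels and $\mathrm{Pair}_1$, so they name only agent 2.

Let the label $\mathit{bad}$ say that the interval begins with a 2-block $c$, ends with a 2-block $c'$, contains exactly one bracket $]_3$, and that the second symbol of $c$ differs from the first symbol of $c'$. Consider at $I_0$ the single-agent formula

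$$\hat K_2\Big(\langle\bar L\rangle\big(\mathit{comp}\wedge\mathrm{Exact}_3(\mathsf{all})\big)\wedge[\bar L]\neg(\mathit{bad}\wedge\mathrm{Same}_2)\Big).$$

If it holds, the history of some interval contains a sequence of exact configurations, from the initial one to an accepting one. The second conjunct excludes every mismatch between corresponding cells of consecutive configurations. So $\mathcal M$ accepts $v$. Conversely, a history consisting of the root and the encoding of an accepting computation satisfies both conjuncts. This completes the proof of Theorem 3(b). ∎
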